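# Robust approximation algorithms for the two-stage weighted vertex $p$-center problem on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weighted vertex $p$-center problem, $p$ facilities are opened so that the largest weighted distance between a demand node and the open facilities is as small as possible. We consider its two-stage minmax regret version on an arbitrary undirected network. Demands and edge lengths lie in intervals, the facilities are chosen first, and the demand nodes use shortest paths once the scenario is known. A solution is $(\alpha,\beta)$-robust if, in every scenario, its radius is at most $\alpha$ times the optimal radius of that scenario plus $\beta$ times the minimum regret.

We give two polynomial-time algorithms whose guarantees depend neither on $p$ nor on the network. If every demand node is a site and each upper demand bound is at least $(1+\eta)^2$ times the lower one, with $0<\eta\le1$, the first achieves $\alpha=\beta=44/\eta^2$. If every node is both a site and a demand node, the second achieves $(131,104)$ for equal and known demands. For general positive demands, its factors are polynomial in the ratio of the largest to the smallest demand. When demand nodes need not be sites, we prove that $\beta=n^{1-\delta}$ is NP-hard to achieve on $n$-node networks, for every fixed $\delta\in(0,1)$ and any $\alpha$.

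**Keywords:** discrete location; $p$-center problem; minmax regret; interval edge lengths; approximation algorithms

## 1 Introduction

The vertex $p$-center problem is a basic model for locating emergency facilities. Its objective, the *radius*, is the weighted travel time of the worst served demand node. Relief centers have to be chosen before a disaster, when neither the demands nor the state of the roads are known. Allocations and routes can be decided afterwards.

[Duran-Mateluna et al., 2023] model this situation as a two-stage minmax regret problem. Each demand, and each travel time between a demand node and a site, varies independently in an interval. They prove that a worst case of any solution can be obtained by raising the data of a single demand node, and they derive exact algorithms from this fact.

On a road network, travel times are not independent. A damaged road delays every trip that uses it, so one cannot in general worsen the travel times of a single node. The uncertainty then has to be placed on the edges. This is the model of [Averbakh and Berman, 2000], who solve it for one facility on a tree. On general networks it is strongly NP-hard even for one facility ([Averbakh, 2003]). We ask whether provably good locations can still be computed in polynomial time, for any $p$ and on any network.

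### 1.1 Contribution and Outline

We denote the network problem by ($NRPCP_2$) and measure quality by the $(\alpha,\beta)$-robustness of [Ganesh et al., 2020]. To our knowledge, no guarantee of this kind was known for ($NRPCP_2$) with $p>1$ on general networks. We prove three results.

- **Uncertain demands (Theorem 1).** Suppose that every demand node is a site and that the demand bounds satisfy $d_i^+\ge(1+\eta)^2d_i^-$, with $0<\eta\le1$. Then a $(44/\eta^2,44/\eta^2)$-robust solution can be computed in polynomial time. The demand intervals in all the experiments of [Duran-Mateluna et al., 2023] satisfy this inequality with $\eta=0.1$.
- **Demands that may be known exactly (Theorem 2).** Suppose that every node is a site and a demand node. For equal and known demands, which is the classical vertex $p$-center problem, a $(131,104)$-robust solution can be computed in polynomial time. For arbitrary positive demand intervals, the factors are polynomial in the ratio $\Delta$ of the largest to the smallest demand.
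- **Demand nodes that are not sites (Theorem 3).** Unless P = NP, no polynomial-time algorithm achieves $\beta=n^{1-\delta}$ for a fixed $\delta\in(0,1)$, whatever $\alpha$ is. This holds even for equal demands.

Both algorithms open at most $p$ facilities and allow arbitrary edge intervals. We do not obtain constants for exactly known demands of unbounded ratio.

Section 2 reviews related work. Section 3 defines the problem and proves the three theorems, with one case of a lemma deferred to Appendix A. Section 4 concludes.

## 2 Literature review

### 2.1 Approximation of the deterministic problem

When the demand nodes are the sites, the unweighted problem has a 2-approximation ([Hochbaum and Shmoys, 1986]), and so does the weighted one ([Plesník, 1987]). A smaller factor is NP-hard to obtain ([Hsu and Nemhauser, 1979]). These algorithms greedily select nodes that cannot share a center. [Chen et al., 2016] combine such a selection with matroid intersection to handle constraints on the centers. We use the greedy selection in both algorithms, and the matching case of the latter technique in the second.

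### 2.2 Interval uncertainty and regret

[Averbakh and Berman, 1997] reduce the minmax regret $p$-center problem with interval demands and known distances to deterministic problems. With interval edge lengths, the 1-center problem is polynomial on trees ([Averbakh and Berman, 2000], [Burkard and Dollani, 2002]). Independent interval distances are treated heuristically by [Lu, 2013] with one stage, and exactly by [Duran-Mateluna et al., 2023] with two. From these works we keep the idea of building a bad scenario around one demand node.

For linear objectives, an optimal solution of the midpoint scenario has at most twice the minimum regret ([Kasperski and Zieliński, 2006]). [Ganesh et al., 2020] introduce $(\alpha,\beta)$-robustness for NP-hard problems. They obtain constants for the traveling salesman and Steiner tree problems, using the linearity of the cost in the edge lengths. [Klasing et al., 2026] propose a framework for guarantees of this type.

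The closest result to ours is the $(3,3)$-guarantee of [Ganesh et al., 2021] for the $p$-center problem in which an unknown subset of the clients appears. Distances are fixed in their model. Table 1 summarizes the comparison.

| Article | Centers | Distances | Result |
|---|---|---|---|
| [Averbakh and Berman, 1997] | any $p$ | known | reduction to deterministic problems |
| [Averbakh and Berman, 2000] | $p=1$ | interval edges, tree | exact, polynomial |
| [Averbakh, 2003] | $p=1$ | interval edges, any network | strongly NP-hard |
| [Ganesh et al., 2021] | any $p$ | known | $(3,3)$-robust, polynomial |
| [Duran-Mateluna et al., 2023] | any $p$ | independent intervals | exact, MILP |
| This paper | any $p$ | interval edges, any network | Theorems 1–3 |

Table 1: Results on minmax regret center problems

## 3 Robust weighted vertex $p$-center problem on a network

We first define ($NRPCP_2$) and give a way to build scenarios. We then present the two algorithms and the hardness result.

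### 3.1 Problem definition

Let $(N,E)$ be a connected undirected network with $n$ nodes. Let $V\subseteq N$ be the nonempty set of demand nodes and $U\subseteq N$ the set of sites. Edge $e$ has a length in $[\ell_e^-,\ell_e^+]$, and node $i\in V$ has a demand in $[d_i^-,d_i^+]$. All bounds are nonnegative integers, and $d_i^+\ge1$.

Let $W$ be the product of these real intervals. A scenario $w\in W$ has lengths $\ell^w$, demands $d^w$ and shortest-path distances $t^w$. We write $w^-$ and $w^+$ for the scenarios with all parameters at their lower and upper bounds, and $t^-$, $t^+$ for their distances. The length of a path $P$ in $w^-$ is $\ell^-(P)$. A distance to a set of nodes, or to a path, is the smallest distance to one of its nodes. It is infinite for the empty set.

A solution is a nonempty set $X\subseteq U$ of at most $p$ sites. Define

$$Z(w,X)=\max_{i\in V}d_i^w\,t^w(i,X),\qquad Z_w^*=\min_X Z(w,X),\qquad RC(X)=\max_{w\in W}\{Z(w,X)-Z_w^*\}.$$

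Problem ($NRPCP_2$) is to minimize the regret $RC(X)$. We fix an optimal solution $X^*$ and write $RC^*=RC(X^*)$.

**Definition 1** *A solution $X$ is $(\alpha,\beta)$-robust if $Z(w,X)\le\alpha Z_w^*+\beta\,RC^*$ for all $w\in W$.*

The factor $\alpha$ cannot be avoided. Without uncertainty we have $RC^*=0$, so $\alpha<2$ is NP-hard to achieve.

Solving a nominal scenario is not enough either. Consider a star with $p\ge2$ leaves, $V=U=N$, unit demands and edge intervals $[0,1]$. The set of leaves is optimal in every scenario, so $RC^*=0$. A set of $p$ nodes that omits a leaf is optimal in the lower, midpoint and upper scenarios. Yet if the edge of that leaf has length 1 and the others have length 0, its radius is 1 while $Z_w^*=0$.

### 3.2 Building scenarios on a network

The following lemma separates a node $k$ from a set $X$ by lengthening the edges around them. A path that suffers from this change can be redirected to $k$ or to $X$ at a bounded cost.

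**Lemma 1** *Let $s\in W$, $k\in N$, $\emptyset\ne X\subseteq N$ and $r,\delta\ge0$ with $r+\delta\le t^s(k,X)$. Let $S=\{v: t^s(v,k)<r \text{ or } t^s(v,X)<\delta\}$. There is a scenario $w$, whose demands can be chosen freely, such that $\ell^w\le\ell^s$ and:*

*(a) $t^w(k,X)\ge r+\delta$;*

*(b) a path $P$ that avoids $S$ has length $\ell^-(P)$ in $w$;*

*(c) if a path $P$ starts at $v$ and meets $S$, then either $t^w(v,k)\le\ell^-(P)+r$, or $t^w(v,x)\le\ell^-(P)+\delta$ for some $x\in X$ with $t^s(x,P)<\delta$.*

**Proof:** Let $f(v)=\max\{0,r-t^s(v,k)\}$, $g(v)=\max\{0,\delta-t^s(v,X)\}$ and $\varphi=f-g$. Since $r+\delta\le t^s(k,X)$, no node has both $f$ and $g$ positive.

Consider an edge $uv$. If $f(u)>0$ and $g(v)>0$, then
$$0<\varphi(u)-\varphi(v)=r+\delta-t^s(k,u)-t^s(v,X)\le\ell^s_{uv},$$
and the same holds with $u$ and $v$ exchanged. In all other cases, one of $f,g$ vanishes at both ends. Thus $|\varphi(u)-\varphi(v)|\le\ell^s_{uv}$ for every edge, and we can set
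$$\ell^w_{uv}=\max\{\ell^-_{uv},\,|\varphi(u)-\varphi(v)|\}.$$

We have $\varphi(k)=r$, $\varphi=-\delta$ on $X$, and $\varphi=0$ outside $S$. This gives (a) and (b).

For (c), let $u$ be the first node of $P$ in $S$. Only the last edge before $u$ can be lengthened, so $t^w(v,u)\le\ell^-(P)+|\varphi(u)|$. If $f(u)>0$, then $t^w(u,k)\le r-|\varphi(u)|$. Otherwise the node $x\in X$ closest to $u$ in $s$ satisfies $t^w(u,x)\le t^s(u,x)=\delta-|\varphi(u)|$. $\square$

### 3.3 Algorithm for uncertain demands

In this section $V\subseteq U$, and $d_i^+\ge\gamma^2d_i^-$ for all $i\in V$, where $\gamma=1+\eta$ and $\eta\in(0,1]$ is rational. Let $K=9/\eta$ and $C=22/\eta^2$.

The algorithm rests on a test that decides between two alternatives for a node $k$. Either $X^*$ is close to $k$ even with the upper lengths, or $k$ is close to a node of large demand whenever the optimal radius is small.

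**Definition 2** *A request is a pair $(k,\omega)$ with $k\in V$, $\omega\in\{d_k^+,\gamma^2d_k^-\}$ and $\omega>0$. Its heavy nodes are $H=\{i\in V: d_i^-\ge\omega/\gamma\}$. Note that $k\notin H$. For $\tau>0$, let $\rho=K\tau/\omega$ and $S=\{v:t^+(k,v)<\rho\}$.*

*The test $(k,\omega,\tau)$ fails if $H$ meets $S$. Otherwise, let $t'$ be the distance for the lengths $\ell^-$ in the network without $S$, and build a set $I$, initially empty, as follows.*

1. *Scan $H$ by nonincreasing $d^-$, adding $i$ to $I$ if $t'(i,I)>2\tau/d_i^-$.*
2. *Add $k$.*
3. *Scan the nodes of $V\setminus(H\cup\{k\})$ with $d_i^->0$ by nonincreasing $d^-$, adding $i$ if $t^-(i,I)>(1+\gamma)\tau/d_i^-$.*

*The test succeeds if $|I|\le p$, and fails otherwise.*

**Lemma 2** *If the test $(k,\omega,\tau)$ succeeds and $\tau\ge RC^*$, then $t^+(k,X^*)<K\tau/\omega$.*

**Proof:** Suppose that $t^+(k,X^*)\ge\rho$. Apply Lemma 1 with $s=w^+$, $X=X^*$, $r=\rho$ and $\delta=0$. Give $k$ the demand $\omega$, and give every other demand node its lower demand. Then $Z(w,X^*)\ge\omega\rho=K\tau$.

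The set $I$ is a solution because $V\subseteq U$. By Lemma 1(b), a heavy node has weighted distance at most $2\tau$ to $I$. By Lemma 1(b) and (c), every other node $i\ne k$ has weighted distance at most $(1+\gamma)\tau+d_i^-\rho\le(1+\gamma)\tau+K\tau/\gamma$. Therefore
$$RC^*\ge K\tau\left(1-\frac1\gamma\right)-(1+\gamma)\tau=\left(\frac9\gamma-1-\gamma\right)\tau>\tau,$$
which is a contradiction. $\square$

**Lemma 3** *Suppose that the test $(k,\omega,\tau)$ fails. If $w\in W$ satisfies $Z_w^*\le\tau$ and $d_k^w\ge\omega/\gamma^2$, then $t^w(k,H)\le(K+2)\tau/\omega$.*

**Proof:** Suppose that $t^w(k,H)>(K+2)\tau/\omega$. Then every node within distance $2\tau/\omega$ of $H$ in $w$ lies outside $S$. In particular $H$ avoids $S$, so $|I|>p$.

Take an optimal solution for $w$. Two nodes $i,j\in I$ have the same closest center $y$ in it, so $t^w(i,y)\le\tau/d_i^w$ and $t^w(j,y)\le\tau/d_j^w$. Assume that $i$ was added before $j$.

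- Case 1: $j\in H$. Then $i\in H$ and $d_i^-\ge d_j^-$. The shortest paths from $i$ and $j$ to $y$ in $w$ have length at most $\gamma\tau/\omega$, so they avoid $S$. Hence $t'(i,j)\le2\tau/d_j^-$, and $j$ would not have been added.
- Case 2: $j=k$. Then $i\in H$ and $t^w(k,i)\le(\gamma+\gamma^2)\tau/\omega<(K+2)\tau/\omega$, contrary to our assumption.
- Case 3: $j$ was added in Step 3. If $i\ne k$, then $d_i^w\ge d_j^-$. If $i=k$, then $d_i^w\ge\omega/\gamma^2>d_j^-/\gamma$. Hence $t^-(i,j)\le(1+\gamma)\tau/d_j^-$, and $j$ would not have been added. $\square$

Let $M=(\max_i d_i^+)\sum_e\ell_e^+$, which bounds every radius. The *levels* are the numbers $2^j/(2C)$ for $j=0,1,\dots$, up to the first one that is at least $M$.

**Algorithm 1**

1. Run the test $(k,\omega,\tau)$ for every request $(k,\omega)$ and every level $\tau$.
2. For each level $R$, in increasing order:
   - List the pairs $(k,\rho)$, with $\rho=K\tau/\omega$, of the successful tests with $\tau\ge R$.
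   - Starting from $X=\emptyset$, scan these pairs by nondecreasing $\rho$, and add $k$ to $X$ if $t^+(k,X)\ge2\rho$.
   - If $|X|\le p$, return $X$.

**Theorem 1** *Suppose that $V\subseteq U$ and $d_i^+\ge(1+\eta)^2d_i^-$ for all $i\in V$, with $\eta\in(0,1]$ rational. Algorithm 1 returns in polynomial time a solution $X$ such that*
$$Z(w,X)\le\frac{44}{\eta^2}\max\{Z_w^*,RC^*\}\qquad\text{for all }w\in W.$$

**Proof:** There are polynomially many requests and levels, and each test takes polynomial time.

For any $R$, the balls $\{v:t^+(k,v)<\rho\}$ of the pairs added to $X$ are pairwise disjoint. If $R\ge RC^*$, each of them meets $X^*$ by Lemma 2, so $|X|\le p$. The algorithm therefore stops, and its last level satisfies $R=1/(2C)$ or $R<2RC^*$. Every pair listed at that level satisfies $t^+(k,X)<2\rho$.

We first prove that, for all $k\in V$ and all $w\in W$ with $d_k^w=d_k^+$,
$$d_k^+\,t^w(k,X)\le C\max\{R,2Z_w^*\}.\tag{1}$$

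Let $\tau$ be the smallest level that is at least $\max\{R,Z_w^*\}$. Then $\tau\le\max\{R,2Z_w^*\}$. Start with the request $(k_0,\omega_0)=(k,d_k^+)$. While the test $(k_j,\omega_j,\tau)$ fails, Lemma 3 gives a node $k_{j+1}$ with
$$d^-_{k_{j+1}}\ge\omega_j/\gamma,\qquad t^w(k_j,k_{j+1})\le(K+2)\tau/\omega_j.$$
Set $\omega_{j+1}=\gamma^2d^-_{k_{j+1}}$. The new request satisfies the demand condition of Lemma 3, and $\omega_{j+1}\ge\gamma\omega_j$.

The process thus ends with a successful test $(k_m,\omega_m,\tau)$. In particular $X\neq\emptyset$, and $t^w(k_m,X)<2K\tau/\omega_m$. Since $\sum_{j\ge0}\gamma^{-j}=\gamma/\eta\ge2$, we obtain
$$\omega_0\,t^w(k,X)\le(K+2)\tau\sum_{j<m}\gamma^{-j}+2K\tau\gamma^{-m}\le(K+2)\frac{\gamma}{\eta}\,\tau\le C\tau.$$
This proves (1).

Next we show that, for the same $k$ and $w$,
$$d_k^+\,t^w(k,X)\le2C\max\{RC^*,Z_w^*\}.\tag{2}$$
This follows from (1) if $R<2RC^*$. So let $R=1/(2C)$, and suppose that $t=t^w(k,X)$ satisfies $d_k^+t>2CZ_w^*$. By (1), $0<t\le1/2$.

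Let $w'$ have the demands of $w$ and the lengths $\min\{\ell_e^w/t,\ell_e^+\}$. An edge with $\ell_e^w/t>\ell_e^+$ has $\ell_e^+>0$, and hence $\ell_e^+\ge1$. Every path from $k$ to $X$ therefore has length at least 1 in $w'$. Moreover $2CZ^*_{w'}\le2CZ_w^*/t<d_k^+$ and $CR<d_k^+$. This contradicts (1) for $w'$, and (2) follows.

Finally, take any $w$ and any $k$ with $d_k^w>0$. Raising the demand of $k$ to $d_k^+$ multiplies $Z_w^*$ by at most $d_k^+/d_k^w\ge1$. Applying (2) to the raised scenario and dividing by this ratio gives $d_k^w\,t^w(k,X)\le2C\max\{RC^*,Z_w^*\}$. $\square$

### 3.4 Algorithm for demands that may be known exactly

Lemma 2 uses the fact that $k$ can be given a larger demand than every node redirected to it. This is impossible with equal and known demands, and the conclusion of the lemma then fails, as the hub of the star in Section 3.1 shows. We instead recover the approximate positions of all the centers of $X^*$.

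In this section $V=U=N$ and all lower demands are positive. Let $\Delta=\max_v d_v^+/\min_v d_v^-$. Integrality is not needed here, so we scale the demands to lie in $[1,\Delta]$. We abbreviate $d_v^+$ to $d_v$.

If $p\ge n$, the solution $N$ has radius zero. If $p=1$, any node is $(2\Delta,0)$-robust by the triangle inequality. We thus assume $2\le p<n$. Adding sites does not increase the regret, so we also assume $|X^*|=p$.

The following notation is used only in the analysis. A *center* is a node of $X^*$. Let $h(v)=t^+(v,X^*)$, and let $\pi(v)$ be a center attaining this distance, with $\pi(x)=x$ for $x\in X^*$. Let $\sigma$ be the smallest distance $t^-$ between two centers. Fix any $\varepsilon>Z^*_{w^-}+RC^*$. Then
$$RC^*<\varepsilon,\qquad t^-(v,X^*)<\varepsilon\quad\text{for all }v\in N.\tag{3}$$

#### 3.4.1 Freeing one facility

Suppose that $p-1$ nodes can stand in for $X^*$ in some scenario. A competing solution can then place its last facility at a badly served node. Since $X^*$ has small regret, no node can be very badly served.

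**Lemma 4** *Let $s\in W$, and let $Y$ be a set of at most $p-1$ nodes with $t^s(x,Y)\le\lambda$ for all $x\in X^*$. Write $D_v=t^s(v,X^*)$.*

*(a) If $D_k=r+\delta$ with $r\ge0$ and $\delta>0$, then*
$$d_kD_k-\varepsilon<\max_{i\in N}\ d_i\min\{t^s(i,Y),\ \varepsilon+\max(r,\delta+\lambda)\}.$$

*(b) Let $\omega\ge1$ and $\tau\ge0$. If $d_i\,t^s(i,Y)\le\tau$ whenever $d_i>\omega$, then $d_vD_v\le\tau+9\omega(\lambda+2\varepsilon)$ whenever $d_v\le\omega$.*

*(c) $D_v<A(\lambda+4\varepsilon)$ for all $v$, where $A=1$ if $\Delta=1$ and $A=9\Delta$ otherwise.*

**Proof:** (a) Apply Lemma 1 with $X=X^*$ and the upper demands. Then $Z(w,X^*)\ge d_kD_k$. By (3), every node $i$ has a path $P$ to $X^*$ with $\ell^-(P)<\varepsilon$. This path meets $S$ because $\delta>0$. Lemma 1(c) gives $t^w(i,Y\cup\{k\})\le\varepsilon+\max(r,\delta+\lambda)$, and we also have $t^w(i,Y)\le t^s(i,Y)$. Since $Y\cup\{k\}$ is a solution and $RC^*<\varepsilon$, the inequality follows.

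(b) Let $k$ maximize $f(v)=d_v(D_v+3\lambda+2\varepsilon)$ among the nodes with $d_v\le\omega$. It suffices to show that $f(k)\le\tau+\omega(9\lambda+12\varepsilon)$. This is clear if $D_k=0$. Otherwise, apply (a) with $r=\delta=D_k/2$, and let $i$ attain the maximum.

- If $d_i>\omega$, then $d_kD_k<\tau+\varepsilon$, which suffices.
- If $d_i\le\frac32d_k$, then $d_kD_k-\varepsilon<\frac32d_k(\varepsilon+\lambda+D_k/2)$. Hence $D_k<6\lambda+10\varepsilon$, which suffices.
- If $\frac32d_k<d_i\le\omega$, then
$$d_i\,t^s(i,Y)\le d_i(D_i+\lambda)=f(i)-2d_i(\lambda+\varepsilon)\le f(k)-3d_k(\lambda+\varepsilon)\le d_kD_k-\varepsilon,$$
which contradicts (a).

(c) If $\Delta>1$, use (b) with $\omega=\Delta$ and $\tau=0$. If $\Delta=1$ and $D_v>\lambda$, use (a) with $k=v$, $r=(D_v+\lambda)/2$ and $\delta=(D_v-\lambda)/2$. It gives $D_v-\varepsilon<\varepsilon+(D_v+\lambda)/2$, that is, $D_v<\lambda+4\varepsilon$. $\square$

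#### 3.4.2 Locating the optimal centers

We free a facility by shortening a path between two centers, while keeping its middle part $\Phi$ far from every center. For equal demands, Lemma 4 then forces every node far from $X^*$ to be close to $\Phi$. The centers are revealed by the nodes that are far from $\Phi$.

**Lemma 5** *Let $\mu>0$, and let $Q$ be a path from a center $x$ to another center. There are a possibly empty subpath $\Phi$ of $Q$, a center $b\ne x$, a node $y$ and a scenario $s$ such that:*

*(a) $h\ge\mu$ on $\Phi$;*

*(b) in $s$, every node of $\Phi\cup\{y\}$ is within $\mu+\ell^-(Q)$ of both $x$ and $b$, and $t^s(x,b)\le2\mu+\ell^-(Q)$;*

*(c) every node $v$ satisfies $h(v)\le t^s(v,X^*)$ or $t^+(v,\Phi)\le t^s(v,X^*)-\mu$.*

**Proof:** Call a node $v$ *low* if $h(v)<\mu$. Let $u'$ be the first low node of $Q$ with $\pi(u')\ne x$, and let $u$ be the last low node before $u'$. Then $\pi(u)=x$. Let $b=\pi(u')$, let $Q'$ be the part of $Q$ from $u$ to $u'$, and let $\Phi$ be its interior. Property (a) holds.

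Let $\psi=\min\{h,\mu\}$. In $s$, each edge $ij$ of $Q'$ has length $\max\{\ell^-_{ij},|\psi(i)-\psi(j)|\}$, which is at most $\ell_{ij}^+$. All other parameters are at their upper bounds. Along any edge, $\psi$ changes by at most the length of that edge in $s$. Hence $t^s(v,X^*)\ge\psi(v)$ for all $v$.

Let $y$ maximize $\psi$ on $Q'$, and let $y'\in\Phi\cup\{y\}$. The function $\psi$ is nondecreasing along the part $Q_1$ of $Q'$ from $u$ to $y'$. Therefore
$$t^s(x,y')\le h(u)+\ell^-(Q_1)+\psi(y')-\psi(u)\le\mu+\ell^-(Q_1).$$
Likewise $t^s(b,y')\le\mu+\ell^-(Q_2)$, where $Q_2$ is the rest of $Q'$. This gives (b).

For (c), follow a shortest path from $v$ to $X^*$ in $s$, up to its first node $z$ in $Q'\cup X^*$. The edges used so far have their upper lengths, so $t^s(v,X^*)\ge t^+(v,z)+\psi(z)$. If $z\in\Phi$, then $\psi(z)=\mu$ and the second alternative holds. Otherwise $\psi(z)=h(z)$, and the first holds by the triangle inequality. $\square$

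**Definition 3** *Fix a shortest path in $w^-$ for each pair of nodes. Choose a possibly empty subpath $\Phi$ of one of them, a node $x$, and real numbers $r,\theta_1,\theta_2$ and $\theta_3\ge0$. Let $L$ be one of the two sets*
$$\{v:t^+(v,\Phi)>\theta_1\},\qquad\{v:d_v(t^+(v,\Phi)+r)>\theta_1\}.$$
*Let $T_0=\{x\}\cup\{v:d_v>\theta_2\}\cup L$ and $T=\{v:t^+(v,T_0)\le\theta_3\}$. The family $\mathcal T$ consists of all the sets $T$ obtained in this way.*

The family $\mathcal T$ can be listed in polynomial time. There are $O(n^4)$ choices of $\Phi$, and each threshold on a single quantity gives at most $n+1$ sets. For nonempty $\Phi$, the sets $L$ of the second kind are the $O(n^2)$ subsets cut by a half-plane from the points $(d_vt^+(v,\Phi),d_v)$. An empty $\Phi$ gives $T=N$.

**Lemma 6** *Some $T\in\mathcal T$ contains $X^*$ and satisfies $h(v)\le B(\sigma+4\varepsilon)$ for all $v\in T$. Here $B=2$ if $\Delta=1$. Otherwise $B=(2\Delta)^{O(1)}$ is the number given in Appendix A.*

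**Proof:** We treat $\Delta=1$ here and $\Delta>1$ in Appendix A. Apply Lemma 5 with $\mu=\sigma+4\varepsilon$ to the fixed path between two centers at distance $\sigma$. The set $Y=(X^*\setminus\{x,b\})\cup\{y\}$ satisfies the hypothesis of Lemma 4 with $\lambda=\mu+\sigma$. By Lemma 4(c), $t^s(v,X^*)<2\mu$ for all $v$.

The set $T=\{v:t^+(v,\Phi)\ge\mu\}$ contains $X^*$ by Lemma 5(a). It belongs to $\mathcal T$: take $\theta_1$ slightly below $\mu$, $\theta_2=1$ and $\theta_3=0$. For $v\in T$, the second alternative of Lemma 5(c) is impossible, so $h(v)<2\mu$. $\square$

#### 3.4.3 Selecting a solution

We do not know which set of $\mathcal T$ is the right one, so we need a computable way to compare solutions. Let $a=3B(A+1)+A$. For a set $X$ of $p$ nodes, define
$$\Theta(X)=\max\{t^+(k,X\cup Q)-a\,\ell^-(Q):\ k\in N,\ Q\text{ a path between two distinct nodes of }X\}.$$

**Lemma 7** *$\Theta(X)$ can be computed in polynomial time, and for all $w\in W$,*
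$$Z(w,X)\le\Delta\big((2a+1)Z_w^*+\max\{\Theta(X),0\}\big).$$

**Proof:** For each node $k$ and each value $\rho=t^+(k,v)$ with $\rho\le t^+(k,X)$, delete the nodes $u$ with $t^+(k,u)<\rho$. In the remaining network, find a path $Q$ between two distinct nodes of $X$ that minimizes $\ell^-(Q)$, if there is one. Then $\Theta(X)$ is the largest value of $\rho-a\,\ell^-(Q)$ found.

Now fix $w$ and $k\notin X$. All demands are at least 1, so every node is within $Z_w^*$ of an optimal solution for $w$. Hence two of the $p+1$ nodes of $X\cup\{k\}$ are joined by a path $Q$ of length at most $2Z_w^*$ in $w$.

If $k$ is one of them, then $t^w(k,X)\le2Z_w^*$. Otherwise every node of $Q$ is within $Z_w^*$ of $X$, and
$$t^w(k,X)\le t^+(k,X\cup Q)+Z_w^*\le\Theta(X)+(2a+1)Z_w^*.$$
Multiplying by $d_k^w\le\Delta$ completes the proof. $\square$

**Algorithm 2**

1. Compute a minimum spanning tree of the complete graph on $N$ with weights $t^-$. Delete its $p-1$ longest edges, and call the resulting components *clusters*.
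2. For each $T\in\mathcal T$ and each $\rho\in\{t^+(u,v):u,v\in N\}$, choose a maximal set $I\subseteq T$ whose pairwise distances $t^+$ exceed $2\rho$. If $|I|\le p$, form the following candidates.
   - Complete $I$ arbitrarily to a set of $p$ nodes.
   - Try to match the nodes $i\in I$ to distinct clusters, each containing a node $v$ with $t^+(i,v)\le\rho$. If this succeeds, take these nodes $v$ and one node from each unmatched cluster.
3. Return a candidate that minimizes $\Theta$.

**Theorem 2** *Suppose that $V=U=N$ and that all lower demands are positive. A $((2\Delta)^c,(2\Delta)^c)$-robust solution can be computed in polynomial time, where $c$ is an absolute constant. If all demands are equal and known, a $(131,104)$-robust solution can be computed in polynomial time.*

**Proof:** The cases $p=1$ and $p\ge n$ were settled above. For the others we use Algorithm 2, which runs in polynomial time.

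Take $T$ from Lemma 6, and let $\rho=\max_{v\in T}h(v)\le B(\sigma+4\varepsilon)$. The map $\pi$ is injective on the corresponding set $I$, so $|I|\le p$. Since $X^*\subseteq T$ and $I$ is maximal, $t^+(x,I)\le2\rho$ for every center $x$.

We claim that some candidate $X$ satisfies
$$t^+(x,X)\le3\rho\ \text{ for all }x\in X^*,\qquad\sigma\le t^-(z,z')+4\varepsilon\ \text{ for all distinct }z,z'\in X.\tag{4}$$

- Case 1: $\sigma\le4\varepsilon$. The first candidate built from $I$ satisfies (4).
- Case 2: $\sigma>4\varepsilon$. By (3), every node is at distance $t^-$ less than $\varepsilon$ from exactly one center. This divides $N$ into $p$ groups. Distances $t^-$ are below $2\varepsilon$ within a group, and above $\sigma-2\varepsilon>2\varepsilon$ between groups. The groups are therefore the clusters. Matching each $i\in I$ to the cluster of $\pi(i)$ shows that the second candidate exists. It has one node in each cluster and a node within $\rho$ of each $i\in I$, so it satisfies (4).

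Let $Q$ be a path between distinct nodes $z,z'\in X$. Let $s$ have the lower lengths on $Q$ and the upper lengths elsewhere. By (4), the set $Y=X\setminus\{z\}$ satisfies the hypothesis of Lemma 4 with $\lambda=3\rho+\ell^-(Q)$, and $\rho\le B(\ell^-(Q)+8\varepsilon)$. For every node $k$, Lemma 4(c) then gives
$$t^+(k,X\cup Q)\le t^s(k,X)\le3\rho+A\big(3\rho+\ell^-(Q)+4\varepsilon\big)\le a\big(\ell^-(Q)+8\varepsilon\big).$$
Hence $\Theta(X)\le8a\varepsilon$.

The candidates do not depend on $\varepsilon$, so the returned solution $\hat X$ satisfies $\Theta(\hat X)\le8a(Z^*_{w^-}+RC^*)$. Since $Z^*_{w^-}\le Z_w^*$, Lemma 7 gives
$$Z(w,\hat X)\le\Delta(10a+1)Z_w^*+8a\Delta\,RC^*\qquad\text{for all }w\in W.$$
In general $a=(2\Delta)^{O(1)}$. If $\Delta=1$, then $A=1$, $B=2$ and $a=13$. $\square$

### 3.5 Demand nodes that are not sites

Both analyses place a competing facility at a demand node. The next theorem shows that the assumption $V\subseteq U$ cannot be dropped. This contrasts with the case of known distances, where the guarantee of [Ganesh et al., 2021] holds for arbitrary sites.

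**Theorem 3** *Fix $\delta\in(0,1)$ and a demand interval $[d^-,d^+]$ with $d^+\ge1$. Consider the instances in which every demand node has this interval and $V$ need not be contained in $U$. Unless P = NP, no polynomial-time algorithm always returns an $(\alpha,n^{1-\delta})$-robust solution for them, even if $\alpha$ may depend on the instance.*

**Proof:** We reduce from vertex cover, which is NP-complete ([Karp, 1972]). Let $(N_0,E_0)$ be a graph with at least one edge, and let $q\ge1$ be the budget. Set $m=|N_0|+2|E_0|+1$, $D=m^{\lceil1/\delta\rceil}$ and $p=q+1$.

The sites are $U=N_0\cup\{o\}$, where $o$ is a new node. For each $e=jj'\in E_0$, add the following.

- A *spine*, which is a path $v_{e,D},v_{e,D-1},\dots,v_{e,0}$ whose edges have the interval $[0,D]$. The nodes $v_{e,D}$ are the only demand nodes.
- An edge from $v_{e,D}$ to $o$ with the interval $[0,D]$.
- For $0\le g<D$, an edge of fixed length $g$ from $v_{e,g}$ to $j$ if $g$ is even, and to $j'$ if $g$ is odd.
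- Edges of fixed length $D$ from $v_{e,D}$ to both $j$ and $j'$.

The network has $n\le mD$ nodes, so $n^{1-\delta}<D$. Call a solution *good* if it consists of $o$ and a vertex cover.

*A good solution $X$ has regret at most $d^+$.* In any scenario $w$, follow a shortest path from $v_{e,D}$ to $U$ up to its first site. Either this site is $o$, or the path descends the spine to some $v_{e,g}$ and leaves it for an endpoint of $e$. In the second case, the other endpoint is at most 1 farther away. It is reached from $v_{e,g+1}$ if $g<D$, and from $v_{e,D}$ if $g=D$. Hence $t^w(v_{e,D},X)\le t^w(v_{e,D},U)+1$, and $Z(w,X)\le Z_w^*+d^+$.

*Any other solution $X$ has a scenario with $Z_w^*=0$ and $Z(w,X)\ge d^+D$.* Set all demands to $d^+$.

- Case 1: $o\notin X$. Give length 0 to the edges at $o$, and length $D$ to all spine edges. The solution $\{o\}$ has radius 0. A path of length less than $D$ from a demand node reaches no site other than $o$.
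- Case 2: $X$ contains neither endpoint of some $e=jj'$. Modify the previous scenario by giving length 0 to the spine of $e$, and length $D$ to the edge from $v_{e,D}$ to $o$. The solution $\{o,j\}$ has radius 0. A path of length less than $D$ from $v_{e,D}$ can reach only the spine of $e$, the sites $j,j'$, and their neighbors $v_{e',g}$ with $g<D$. Indeed, for $e'\ne e$, all other edges at such a neighbor have length $D$. So the path does not reach $X$.

If there is a vertex cover of size at most $q$, then $RC^*\le d^+$, and every $(\alpha,n^{1-\delta})$-robust solution is good. If there is none, no solution is good. Testing whether the output of the algorithm is good therefore decides vertex cover. $\square$

## 4 Conclusions

We studied the two-stage minmax regret $p$-center problem with the uncertainty placed on the edges of an arbitrary network. It has polynomial-time robust approximations, with factors independent of $p$ and of the network, in two settings. In the first, every demand node is a site and the demand intervals have a relative width bounded away from zero. In the second, every node is a site and a demand node, and the demands have a bounded ratio. When demand nodes need not be sites, even $\beta=n^{1-\delta}$ is NP-hard to achieve.

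The main case left open is that of exactly known demands when $V\subseteq U$ but the demand ratio is unbounded, or some nodes carry no demand. We have not optimized the constants, and the exponent $c$ given by our proof is of the order of $10^5$. The practical behavior of the algorithms remains to be evaluated.

## A Proof of Lemma 6 for unequal demands

Let $\Delta>1$, $\mu_0=\sigma+4\varepsilon$ and $\zeta=1+10^{-4}$. Let $J$ be the smallest integer with $\zeta^J>\Delta$. Set
$$\tau_j=20\Delta^2\,10^{6j}\mu_0\quad(0\le j\le J),\qquad B=76000\,\Delta^2\,10^{6J}.$$
Then $B\mu_0=3800\,\tau_J$ and $B=(2\Delta)^{O(1)}$.

If $d_vh(v)\le\tau_J$ for all $v$, take $T=N$. Otherwise we construct a set $T_0$ as in Definition 3 such that
$$h(v)\le1900\,\tau_J\ \text{ for all }v\in T_0,\qquad\pi(T_0)=X^*.\tag{5}$$
The lemma then follows by taking $\theta_3=1900\,\tau_J$.

**Choice of a scale.** The numbers $\omega_j=\max\{d_v:d_vh(v)>\tau_j\}$, for $0\le j\le J$, are nonincreasing and lie in $[1,\Delta]$. Hence $\omega_j\le\zeta\omega_{j+1}$ for some $j<J$. Let $\omega=\omega_{j+1}$, $\nu=\tau_j/\omega$ and $H=\{v:d_v>\zeta\omega\}$. Then:

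- $\nu\ge20\Delta\mu_0$, and in particular $\nu>\sigma$ and $\nu>\varepsilon$;
- some node $k$ has $d_k=\omega$ and $h(k)>10^6\nu$;
- every $v\in H$ has $d_vh(v)\le\omega\nu$.

Call a center *light* if it does not belong to $\pi(H)$.

**Case 1: every light center is at distance $t^-$ more than $\nu$ from all other centers.** Let $Q$ be the fixed path between two centers $x,x'$ at distance $\sigma$. Neither of them is light. Let $s$ have the lower lengths on $Q$ and the upper lengths elsewhere. Lemma 4(c) with $Y=X^*\setminus\{x\}$ and $\lambda=\sigma$ gives
$$t^+(v,X^*\cup Q)\le t^s(v,X^*)<9\Delta\mu_0\qquad\text{for all }v.$$

Let $T_0=\{x\}\cup H\cup\{v:t^+(v,Q)>9\Delta\mu_0\}$. Then $h\le\nu$ on $T_0$. A light center $z$ satisfies $t^+(z,Q)\ge t^-(z,x)-\sigma>\nu-\sigma>9\Delta\mu_0$, so it belongs to $T_0$. This proves (5).

**Case 2: some light center $x$ is at distance $t^-$ at most $\nu$ from another center.** Apply Lemma 5 with $\mu=100\nu$ to the fixed path between them. Write $D_v=t^s(v,X^*)$. Let $\lambda$ be the minimum of $2\mu$ and of the distances $t^+(z,\Phi)$ over the light centers $z\ne x$. By Lemma 5(a), $\mu\le\lambda\le2\mu$.

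If $\lambda=2\mu$, let $Y=X^*\setminus\{x\}$. Otherwise choose a light center $z\ne x$ and a node $y'\in\Phi$ with $t^+(z,y')=\lambda$, and let $Y=(X^*\setminus\{x,z\})\cup\{y'\}$.

In both cases $|Y|\le p-1$, and by Lemma 5(b) every center is within $\lambda'=\lambda+\nu$ of $Y$ in $s$. Also $\pi(H)\subseteq Y$, so $d_i\,t^s(i,Y)\le\omega\nu$ for all $i\in H$.

*Step 1: bounds on $D_v$.* We prove that
$$d_vD_v\le19\omega\mu\ \text{ for all }v,\qquad D_v\le\lambda+\mu/4\ \text{ if }d_v\ge0.99\,\omega.\tag{6}$$

The first bound is clear on $H$. Outside $H$, Lemma 4(b) with threshold $\zeta\omega$ gives $d_vD_v\le\omega\nu+9\zeta\omega(\lambda'+2\varepsilon)\le19\omega\mu$.

For the second bound we may assume $D_v>\lambda'$. Apply Lemma 4(a) to $v$, with radii $(D_v+\lambda')/2$ and $(D_v-\lambda')/2$. Its right-hand side is at most $\zeta\omega(\varepsilon+(D_v+\lambda')/2)$, since this number also exceeds $\omega\nu$. Dividing by $\omega\ge1$ gives
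$$0.99D_v-\varepsilon<1.01\big(\varepsilon+(D_v+\lambda')/2\big).$$
Hence $D_v<1.05\lambda'+5\varepsilon\le\lambda+\mu/4$.

In particular $D_k\le19\mu<h(k)$. By Lemma 5(c), $\Phi$ is nonempty and $t^+(k,\Phi)\le18\mu$.

*Step 2: the set $T_0$ is close to $X^*$.* Let $r=2000\mu$ and
$$L=\{v:d_v(t^+(v,\Phi)+r)>\omega(r+\lambda-\mu/2)\},\qquad T_0=\{x\}\cup H\cup L.$$
We claim that $d_vh(v)\le19\omega\mu=1900\,\tau_j$ for all $v\in T_0$. This is clear for $x$ and on $H$.

Let $v\in L\setminus H$. If $h(v)\le D_v$, the claim follows from (6). Otherwise $t^+(v,\Phi)\le D_v-\mu$ by Lemma 5(c), and (6) leaves two possibilities.

- If $d_v<0.99\,\omega$, then $d_v(t^+(v,\Phi)+r)\le19\omega\mu+0.99\,\omega r\le\omega r$.
- If $d_v\ge0.99\,\omega$, then $d_v(t^+(v,\Phi)+r)\le\zeta\omega(r+\lambda-3\mu/4)\le\omega(r+\lambda-\mu/2)$.

Both contradict $v\in L$. This proves the claim, and with it the first part of (5).

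*Step 3: every center belongs to $\pi(T_0)$.* Suppose that a center $z$ does not. Then $z$ is light and $z\ne x$, so $t^+(z,\Phi)\ge\lambda$.

Since $r+\lambda\le2002\mu<h(k)$, we can apply Lemma 1 to $w^+$, $k$ and $X^*$, with radii $r$ and $\delta=\lambda$. Let $w$ be the resulting scenario with the upper demands. Then $Z(w,X^*)\ge\omega(r+\lambda)$.

Consider the solution $Y'=(X^*\setminus\{z\})\cup\{k\}$. A node $v\in T_0$ has $\pi(v)\in Y'$, so its weighted distance to $Y'$ is at most $19\omega\mu$ by Step 2.

For $v\notin T_0$, let $v'$ be a node of $\Phi$ closest to $v$ in $w^+$. Let $P$ be the part of $\Phi$ from $v'$ to a node at distance $t^+$ at most $18\mu<r$ from $k$. This path meets the set $S$ of Lemma 1, and it satisfies $\ell^-(P)\le\nu$ and $t^+(z,P)\ge\delta$. By Lemma 1(c), $t^w(v',Y')\le\nu+r$. As $v\notin L\cup H$,
$$d_v\,t^w(v,Y')\le d_v(t^+(v,\Phi)+r)+\zeta\omega\nu\le\omega(r+\lambda-48\nu).$$

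It follows that $Z(w,X^*)-Z(w,Y')\ge48\omega\nu>\varepsilon$, which contradicts (3). This proves (5) and the lemma. $\square$

## References

[Averbakh, 2003] Averbakh, I. (2003). Complexity of robust single facility location problems on networks with uncertain edge lengths. *Discrete Applied Mathematics*, 127:505–522.

[Averbakh and Berman, 1997] Averbakh, I. and Berman, O. (1997). Minimax regret p-center location on a network with demand uncertainty. *Location Science*, 5(4):247–254.

[Averbakh and Berman, 2000] Averbakh, I. and Berman, O. (2000). Algorithms for the robust 1-center problem on a tree. *European Journal of Operational Research*, 123(2):292–302.

[Burkard and Dollani, 2002] Burkard, R. E. and Dollani, H. (2002). A note on the robust 1-center problem on trees. *Annals of Operations Research*, 110:69–82.

[Chen et al., 2016] Chen, D. Z., Li, J., Liang, H., and Wang, H. (2016). Matroid and knapsack center problems. *Algorithmica*, 75:27–52.

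[Duran-Mateluna et al., 2023] Duran-Mateluna, C., Ales, Z., Elloumi, S., and Jorquera-Bravo, N. (2023). Robust MILP formulations for the two-stage weighted vertex p-center problem. *Computers & Operations Research*, article 106334.

[Ganesh et al., 2020] Ganesh, A., Maggs, B. M., and Panigrahi, D. (2020). Robust algorithms for TSP and Steiner tree. In *ICALP 2020*. arXiv:2005.08137.

[Ganesh et al., 2021] Ganesh, A., Maggs, B. M., and Panigrahi, D. (2021). Universal algorithms for clustering problems. arXiv:2105.02363.

[Hochbaum and Shmoys, 1986] Hochbaum, D. S. and Shmoys, D. B. (1986). A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3):533–550.

[Hsu and Nemhauser, 1979] Hsu, W.-L. and Nemhauser, G. L. (1979). Easy and hard bottleneck location problems. *Discrete Applied Mathematics*, 1(3):209–215.

[Karp, 1972] Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum.

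[Kasperski and Zieliński, 2006] Kasperski, A. and Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97(5):177–180.

[Klasing et al., 2026] Klasing, R., Mömke, T., and Naquin, É. (2026). A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621.

[Lu, 2013] Lu, C.-C. (2013). Robust weighted vertex p-center model considering uncertain data: An application to emergency management. *European Journal of Operational Research*, 230(1):113–121.

[Plesník, 1987] Plesník, J. (1987). A heuristic for the p-center problem in graphs. *Discrete Applied Mathematics*, 17(3):263–268.
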